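# The Price of Unbiased Reconstruction Robustness for High-Dimensional Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Guerra-Balboa, Sauer and Strufe showed that ε-Differential Privacy (DP) limits the advantage of a reconstruction attack with baseline $\kappa$ to $\kappa(e^\varepsilon-1)$, and proposed this bound for calibrating noise. We ask how accurate any mechanism with this guarantee can be, whether or not it is differentially private.

We study the sum of $n$ records in the Euclidean unit ball of $\mathbb R^d$. Suppose the bound is required for all baselines down to $1/m$, where $m=\infty$ is allowed, and put $N=\min\{n,me^{-\varepsilon}\}$. Let $d$, $n/d$ and $N$ tend to infinity, with $\varepsilon=\Omega(1)$ and $\varepsilon=O(d)$. We prove that the least worst-case expected error is
$$\frac{1+o(1)}{\sqrt{e^{2\varepsilon/d}-N^{-2/d}}-\sqrt{1-N^{-2/d}}},$$
provided that $N\le n/d$, or $\ln d=o(\ln n)$, or $\ln d=o(\varepsilon)$. A simple data-dependent noise attains it.

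For fixed $\varepsilon$, $m=\infty$ and every $n\ge d\ln^4d$, the optimum has order $\sqrt{d\min\{d,\ln n\}}/\varepsilon$. In the same setting, pure DP and every data-independent additive noise need error $\Omega(d/\varepsilon)$.

## CCS Concepts

• **Security and privacy** → **Data anonymization and sanitization**; • **Mathematics of computing** → *Probabilistic algorithms*.

## Keywords

Differential Privacy, Reconstruction Attacks, Noise Calibration, Lower Bounds

## 1 Introduction

Organizations that publish statistics must decide how much accuracy to give up to protect the people in their data. DP expresses this decision through a budget $\varepsilon$, whose meaning is easiest to explain in terms of the attacks it prevents.

Guerra-Balboa, Sauer and Strufe [9] give such an explanation with Unbiased Reconstruction Robustness (U-ReRo). This metric measures how much more often an attack reconstructs a participant than a fresh record from the same population. Their Theorem 7.2 shows that, under ε-DP, this advantage satisfies
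$$\mathrm{Adv}\le\kappa(e^\varepsilon-1),\tag{1}$$
where $\kappa$ is the success probability of the best blind guess. A practitioner who tolerates an advantage $\gamma$ can therefore choose $e^\varepsilon=1+\gamma/\kappa$. The authors point out that this procedure may still sacrifice more utility than the participants' requirements call for.

Later work has sharpened the risk analysis of a given mechanism [8, 13]. However, even an exact analysis does not show whether a different mechanism could offer the same protection with less error. To know how far the calibration can be improved, one must treat (1) as the requirement and optimize over all mechanisms.

We do this for sums of bounded vectors, the operation behind mean estimation and gradient aggregation. The optimal error turns out to grow with the number of records, although the sensitivity of a sum does not and the adversary already knows every record but one.

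We make the following contributions:

- We construct an unbiased mechanism that satisfies (1) for every prior and error function. It redraws its noise whenever the noise is too well aligned with some record (Theorem 5.1).
- We prove a lower bound for arbitrary mechanisms (Theorem 6.1). In high dimension it matches our mechanism, including the leading constant, in the three regimes listed in the abstract (Theorem 7.1).
- We determine the asymptotically optimal error of data-independent additive noise (Corollary 7.2). This limits what any future analysis of Gaussian or Laplace noise can achieve.
- We prove a second lower bound based on repeated records (Theorem 6.2). For fixed $\varepsilon$, large $d$ and all $n\ge d\ln^4d$, it shows that no mechanism satisfying (1) improves on ours by more than a factor of 9 (Corollary 7.3).

The main body states the results and explains the ideas. Appendix A contains the complete proofs.

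## 2 Related Work

Balle et al. [3] introduced reconstruction robustness and bounded it under DP. Hayes et al. [11] and Kulynych et al. [13] obtained tighter bounds from hypothesis testing. Guerra-Balboa et al. [8] followed up on U-ReRo with the reconstruction advantage, for which they derive tight noise-to-risk bounds and optimal attacks. Cairney-Leeming et al. [6] locate the budget at which reconstruction from private linear regression becomes feasible. Levi and Dagan [14] show that accurate learners for stochastic convex optimization admit reconstruction attacks. To our knowledge, the least error compatible with (1) has not been determined before.

Under DP itself, the error of sums is well studied. Hardt and Talwar [10] introduced the $K$-norm mechanism and volume lower bounds. A factor $\sqrt{\ln(U/d)}$ appears in their work for a publicly known universe of $U$ records. Our universe is infinite, and the secret dataset takes over this role. Wei et al. [18] study the optimality of Gaussian noise among additive mechanisms in high dimension. Our attacks use inner products, as tracing attacks do [7], and we take the idea of repeating records from Steinke and Ullman [16]. Their argument relies on group privacy, which is not among our assumptions, so we replace it with a counting argument.

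The link between multiplicative attack bounds and an envelope of the output densities is known as Bayes capacity or maximal leakage [1, 12]. Saeidian et al. [15] apply it to one record given the others, and Biswas et al. [4] apply it to reconstruction from gradients. Lemma A.1 is a small variant of this link. Vyas et al. [17] use rejection sampling to keep a model below references that were trained without a protected item, and our mechanism follows that principle. Lemma A.2 uses the randomized decoding technique of Yassaee et al. [19].

## 3 Background

This section fixes the threat model and the task. Table 1 collects the notation.

| Notation | Meaning |
|---|---|
| $\mathcal Z$ | Closed Euclidean unit ball of $\mathbb R^d$ |
| $D=(z_1,\dots,z_n)$ | Dataset in $\mathcal Z^n$ |
| $\Sigma(D)$ | Sum of the records of $D$ |
| $D_-$ | Dataset with one position left empty |
| $D_z$ | $D_-$ with $z$ in the empty position |
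| $\sigma$ | Uniform distribution on the unit sphere |
| $C(s)$ | $\sigma\{z:\langle z,u\rangle\ge s\}$ for a unit vector $u$ |

**Table 1: Notation.**

### 3.1 Differential Privacy and U-ReRo

A mechanism $\mathcal M$ is ε-DP if replacing one record changes the probability of any event by a factor of at most $e^\varepsilon$. An *informed adversary* [3] knows $\mathcal M$, $D_-$ and a prior $\pi$ for the missing record. Its attack $A$ maps the output to a guess and may be randomized.

*Definition 3.1 (U-ReRo [9]).* Let $l$ be an error function and $\eta\ge0$ a threshold. Draw $Z,Z'\sim\pi$ independently and $\theta\sim\mathcal M(D_Z)$. The advantage of $A$ is
$$\mathrm{Adv}=\Pr[l(Z,A(\theta))\le\eta]-\Pr[l(Z',A(\theta))\le\eta].$$
The mechanism is $(\eta,\gamma)$-U-ReRo if $\mathrm{Adv}\le\gamma$ for all $D_-$ and $A$. The baseline is $\kappa=\sup_{z'}\Pr[l(Z,z')\le\eta]$.

Besides (1), Theorem 7.2 of [9] gives $\mathrm{Adv}\le(e^\varepsilon-1)/(e^\varepsilon+1)$. Bound (1) is the smaller of the two when $\kappa\le1/(e^\varepsilon+1)$.

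### 3.2 Releasing Sums

The error of a mechanism $\mathcal M\colon\mathcal Z^n\to\mathbb R^d$ is
$$\mathrm{err}(\mathcal M)=\sup_D\ \mathbb E\,\|\mathcal M(D)-\Sigma(D)\|,$$
in the Euclidean norm. We call $\mathcal M$ *additive* if $\mathcal M(D)=\Sigma(D)+X$ and the law of $X$ does not depend on $D$. For example, the $K$-norm mechanism [10] adds noise with density proportional to $e^{-\varepsilon\|x\|/2}$. It is ε-DP and has error $2d/\varepsilon$.

## 4 Attack Resilience as a Design Target

We now turn (1) into a requirement. A practitioner may not care about arbitrarily small baselines, so we allow a cutoff.

*Definition 4.1 (Resilience).* Let $\varepsilon>0$ and $m\in\{2,3,\dots\}\cup\{\infty\}$. A mechanism is *$(\varepsilon,m)$-resilient* if, for all $D_-$, $\pi$, $l$, $\eta$ and $A$,
$$\mathrm{Adv}\le(e^\varepsilon-1)\max\{\kappa,1/m\}.$$
We write $\mathrm{OPT}$ for the infimum of the error over these mechanisms.

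The case $m=\infty$ is exactly (1). For a calibration with baseline $\kappa=1/m$ and tolerance $\gamma$, we have $me^{-\varepsilon}=1/(\kappa+\gamma)$.

Our lower bounds use only one consequence of the definition. If $k\le m$ is finite and $Z$ is uniform on $k$ distinct records, then every attack satisfies
$$\Pr[A(\theta)=Z]\le e^\varepsilon/k.\tag{2}$$
They therefore hold even if one only wants to prevent perfect reconstruction under uniform priors.

To state the results, define
$$s(N)=\sqrt{1-N^{-2/d}},\qquad r(s,a)=\frac{s+\sqrt{s^2+a}}{a}.$$
The number $r(s,a)$ is the positive solution of $1+2s/r+1/r^2=1+a$. Our benchmark is
$$\rho(\varepsilon,N)=r\big(s(N),e^{2\varepsilon/d}-1\big)=\frac1{\sqrt{e^{2\varepsilon/d}-N^{-2/d}}-\sqrt{1-N^{-2/d}}}.$$
It increases with $N$ and tends to $\rho(\varepsilon,\infty)=1/(e^{\varepsilon/d}-1)$.

## 5 Smaller Error via Screened Noise

If the output is $\Sigma(D)+X$, an informed adversary subtracts the known records and sees $X+z$. The target $z$ lengthens this vector most when it is aligned with $X$. Additive noise must allow for every direction the target might take. The data holder, however, knows the $n$ directions that actually occur and can avoid them.

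**Theorem 5.1 (Screened Noise).** *Let $N=\min\{n,me^{-\varepsilon}\}\ge1$ and $0<\xi<1-e^{-\varepsilon}$. Put*
$$\varepsilon'=\varepsilon+\ln(1-\xi),\qquad s=s(N/\xi),\qquad \rho=\rho(\varepsilon',N/\xi).$$
*Consider the following mechanism:*

1. *Draw $X$ uniformly from the ball of radius $\rho$ around the origin.*
2. *If $N=n$ and $|\langle X,z_i\rangle|>s\rho$ for some $i$, return to step 1.*
3. *Output $\Sigma(D)+X$.*

*It is $(\varepsilon,m)$-resilient and unbiased, and its error never exceeds $\rho$. The expected number of draws is at most $1/(1-\xi)$.*

The test in step 2 confines $X+z_i$ to a ball whose volume is only $e^{\varepsilon'}$ times that of the noise ball. All the output densities that the adversary must compare then lie below one function of mass $e^\varepsilon$, which yields (1).

For example, take $d=10^4$, $n=10^6$, $\varepsilon=1$ and $m=\infty$. The $K$-norm mechanism has error $20{,}000$. With $\xi=0.03$, screened noise satisfies the same bound (1) with error below $620$.

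## 6 Lower Bounds for Arbitrary Mechanisms

The mechanisms in this section may be biased, may discard records, and may depend on the data in any way.

### 6.1 Independent Records

Screening has a limit. If the records are spread over the sphere, every possible error vector is well aligned with some of them.

**Theorem 6.1 (Resilience Implies Error).** *Let $n>d\ge3$, $0<\xi<1/5$ and $0<s<1$. Suppose that*
$$C(s)\ge\frac4{n\xi^2}\Big((d+1)\ln\frac{2en}{d+1}+\ln\frac4\xi\Big)\quad\text{and}\quad C(s)\ge\frac{e^\varepsilon}{\xi^2m}.\tag{3}$$
*Then every mechanism satisfying (2) has*
$$\mathrm{err}(\mathcal M)\ge(1-2\xi)\ r\Big(s,\Big(\frac{e^\varepsilon}{1-5\xi}\Big)^{2/(d-2)}-1\Big).$$

For each candidate, the attack computes the error vector that the mechanism would have produced if this candidate were the target. It favors candidates for which this vector is short and aligned with the candidate. An inequality on the sphere (Lemma A.3) shows how much weight they can be given. The expression $1+2s/r+1/r^2$ governs both this weight and the volume in Theorem 5.1, which is why the leading constants agree.

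### 6.2 Repeated Records

The first condition in (3) asks for caps that contain more than $d$ records. This makes Theorem 6.1 weak when $n$ is close to $d$. A second construction covers that range.

**Theorem 6.2 (Nearly Linear Dataset Size).** *Fix $\varepsilon>0$, and let $d\to\infty$ with $m\ge n\ge d\ln^4d$. Every mechanism satisfying (2) has*
$$\mathrm{err}(\mathcal M)\ge(1-o(1))\frac{\sqrt{2d\ln d}}{8\varepsilon}.$$

The hard dataset uses many random vectors of each multiplicity $0,1,\dots,K$. An accurate output is correlated with many vectors of multiplicity $K$ and with almost none of multiplicity $0$. The number of correlated vectors must therefore grow quickly from some multiplicity to the next. An attack uses this growth to tell which vector received one more copy.

## 7 Systematization of Error Bounds

Combining the construction with the first lower bound gives our main result.

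**Theorem 7.1 (Optimal Error).** *Put $N_+=\min\{n,me^{-\varepsilon}\}$ and $N_-=\min\{n/d,me^{-\varepsilon}\}$. Let $d\to\infty$ and $N_-\to\infty$, with $\varepsilon=\Omega(1)$ and $\varepsilon=O(d)$. Then*
$$(1-o(1))\,\rho(\varepsilon,N_-)\le\mathrm{OPT}\le(1+o(1))\,\rho(\varepsilon,N_+).$$
*Moreover, $\mathrm{OPT}=(1+o(1))\rho(\varepsilon,N_+)$ under any one of the following conditions:*

- *(a) $me^{-\varepsilon}\le n/d$;*
- *(b) $\ln d=o(\ln n)$;*
- *(c) $\ln d=o(\varepsilon)$.*

An additive mechanism behaves identically for every dataset size. It must therefore pay the price of an arbitrarily large dataset.

**Corollary 7.2 (Additive Noise).** *Let $d\to\infty$ and $me^{-\varepsilon}\to\infty$, where $m=\infty$ is allowed, with $\varepsilon=\Omega(1)$ and $\varepsilon=O(d)$. For any $n$, the least error of an additive $(\varepsilon,m)$-resilient mechanism is $(1+o(1))\rho(\varepsilon,me^{-\varepsilon})$.*

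In the setting of Theorem 7.1, additive noise is thus asymptotically optimal whenever the tolerated success probability $\kappa+\gamma$ is at least $d/n$. When (1) is required in full, it can be far from optimal.

**Corollary 7.3 (The Full Bound at a Fixed Budget).** *Fix $\varepsilon>0$, let $m=\infty$, and let $d\to\infty$ with $n\ge d\ln^4d$. Put $E=(d/\varepsilon)\sqrt{1-n^{-2/d}}$. For all large $d$,*
$$E/9\le\mathrm{OPT}\le(1+o(1))E,$$
*and $\mathrm{OPT}=(1+o(1))E$ if $\ln d=o(\ln n)$. The mechanism giving the upper bound also satisfies $\mathrm{Adv}\le(e^\varepsilon-1)/(e^\varepsilon+1)$. Every ε-DP mechanism has error $\Omega(d/\varepsilon)$.*

Here screened noise satisfies the entire conclusion of [9, Theorem 7.2]. For $\ln n=o(d)$, it improves on every additive mechanism by a factor of at least $(1-o(1))\sqrt{d/(2\ln n)}$. Table 2 summarizes the comparison.

| Mechanisms satisfying (1) | Further assumption | Least error |
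|---|---|---|
| ε-DP | None | $\Theta(d/\varepsilon)$ |
| Additive | None | $(1+o(1))\,d/\varepsilon$ |
| Arbitrary | None | $\Theta\big(\sqrt{d\min\{d,\ln n\}}/\varepsilon\big)$ |
| Arbitrary | $\ln d=o(\ln n)$ | $(1+o(1))(d/\varepsilon)\sqrt{1-n^{-2/d}}$ |

**Table 2: Optimal errors for fixed $\varepsilon$, $d\to\infty$ and $n\ge d\ln^4d$.**

## 8 Discussion and Future Work

Our results separate two situations. When the tolerated success probability is small but at least $d/n$, well-calibrated additive noise leaves no asymptotic room for improvement. When a fixed multiplicative guarantee must extend to secrets far harder to guess than one in $n$, changing the mechanism can save an unbounded factor.

This saving comes with a narrower guarantee. Screened noise is bounded, so it is not ε-DP, and we claim no protection for groups of records. The number of draws must stay secret. As in Definition 3.1, background knowledge about the target has to be included in the prior, and hence in $\kappa$.

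We have not determined the leading constant outside conditions (a)–(c). The main open case has fixed $\varepsilon$, $m=\infty$ and $n$ polynomial in $d$. Theorem 6.2 shows that $\rho(\varepsilon,N_-)$ is not always the answer, since for $n=\lceil d\ln^4d\rceil$ the optimum exceeds it by an unbounded factor. Other norms and adaptive sequences of sums also remain to be studied.

## 9 Conclusion

We treated the U-ReRo bound of [9] as a requirement and measured its cost for high-dimensional Euclidean sums. In three regimes, the optimal error is given by one explicit formula, which depends on the smaller of the dataset size and the inverse tolerated success probability. Uniform noise, screened against the records when necessary, attains this formula, and no mechanism improves on its leading constant.

## A Appendix of Proofs

We use two published facts. The first is the cap estimate [2, Lemma 2.2]:
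$$C(s)\le e^{-ds^2/2}\qquad(s\ge0).\tag{4}$$
The second is the relative Vapnik–Chervonenkis inequality [5, Theorem 5.1], combined with Sauer's lemma. Let $\hat\sigma$ be the empirical measure of $n>d$ independent samples from $\sigma$. With probability at least $1-\xi$, every closed half-space $W$ satisfies
$$\hat\sigma(W)\ge\sigma(W)-2\sqrt{\frac{\sigma(W)}n\Big((d+1)\ln\frac{2en}{d+1}+\ln\frac4\xi\Big)}.\tag{5}$$

We prove four lemmas and then the results in order.

**Lemma A.1.** *Fix $D_-$ and let $p_z$ be the density of $\mathcal M(D_z)$. Suppose that $g\ge0$, $\int g=L$, and $\int(p_z-g)_+\le b$ for all $z$. Then $\mathrm{Adv}\le\kappa(L-1)+2b$ for all $\pi,l,\eta,A$.*

*Proof.* For a fixed output $\theta$, let $h(\theta)=\Pr_{Z'\sim\pi}[l(Z',A(\theta))\le\eta]$, so that $h\le\kappa$. Put $f=\mathbb E_{Z\sim\pi}\min\{p_Z,g\}$. Then $f\le g$ and $\int f\ge1-b$. The first probability in Definition 3.1 is at most $\int gh+b$, and the second is at least $\int fh$. Hence
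$$\mathrm{Adv}\le\kappa\int(g-f)+b\le\kappa(L-1+b)+b\le\kappa(L-1)+2b.\qquad\square$$

**Lemma A.2.** *Let $d\ge2$, let $\mathcal M$ satisfy (2), and let $k\le m$ be finite. Let $w(z,y)\ge0$ satisfy $\int w(z,y)\,d\sigma(z)\le1$ for all $y$. Fix $D_-$, draw $Z\sim\sigma$ and $\theta\sim\mathcal M(D_Z)$, and put $Y=\theta-\Sigma(D_-)$. Then*
$$\mathbb E\,\frac{w(Z,Y)}{1+w(Z,Y)/k}\le e^\varepsilon.$$

*Proof.* Draw $k$ independent candidates from $\sigma$, which are almost surely distinct, and let $Z$ be a uniformly chosen one. The attack guesses a candidate $z$ with probability proportional to $w(z,Y)$, and arbitrarily if all weights vanish. Applying (2) to each candidate set shows that it succeeds with probability at most $e^\varepsilon/k$.

Given $(Z,\theta)$, the other candidates are independent samples from $\sigma$. Their total weight therefore has mean at most $k$. By Jensen's inequality, the conditional success probability is at least $w(Z,Y)/(w(Z,Y)+k)$. Take expectations and multiply by $k$. □

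**Lemma A.3.** *Let $d\ge3$, $0<s<1$ and $H(t)=(1+2s/t+1/t^2)^{(d-2)/2}$. For a unit vector $z$ and $y\in\mathbb R^d$, put $x=y-z$ and*
$$w(z,y)=\begin{cases}H(\|x\|)/C(s)&\text{if }x\ne0\text{ and }\langle z,x\rangle\ge s\|x\|,\\0&\text{otherwise.}\end{cases}$$
*Then $\int w(z,y)\,d\sigma(z)\le1$ for every $y$.*

*Proof.* Write $R=\|y\|$. Where $w>0$, we have $R^2\ge\|x\|^2+2s\|x\|+1$. We may thus assume $R>1$, and on this set $H(\|x\|)\le(R/\|x\|)^{d-2}$.

Let $\alpha$ be the angle between $z$ and $y$, and $\varphi$ the angle between $z$ and $x$. Taking components along $z$ and orthogonal to $z$ gives
$$\|x\|\cos\varphi=R\cos\alpha-1,\qquad\|x\|\sin\varphi=R\sin\alpha.$$
So $\varphi$ is a function of $\alpha$, with $\varphi(0)=0$ and
$$\varphi'(\alpha)=\frac{R^2-R\cos\alpha}{\|x\|^2}=1+\frac{\langle z,x\rangle}{\|x\|^2}.$$
The first expression shows that $\varphi$ is increasing. The second shows that $\varphi'\ge1$ where $w>0$, that is, where $\varphi\le\varphi_0=\arccos s$.

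Under $\sigma$, the angle $\alpha$ has density $c_d\sin^{d-2}\alpha$ for a normalizing constant $c_d$. Therefore
$$C(s)\int w\,d\sigma\le c_d\int_{\varphi(\alpha)\le\varphi_0}\Big(\frac{R\sin\alpha}{\|x\|}\Big)^{d-2}d\alpha\le c_d\int_0^{\varphi_0}\sin^{d-2}\varphi\,d\varphi=C(s).\qquad\square$$

**Lemma A.4.** *For $d\ge3$ and $N>1$, we have $C(s(N))\ge1/(7N\sqrt{1+\ln N})$.*

*Proof.* One coordinate of $z\sim\sigma$ has density $c_d(1-t^2)^{(d-3)/2}$. By log-convexity of $\Gamma$,
$$c_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\ge\sqrt{\frac{d-2}{2\pi}}.$$
Substitute $1-t^2=e^{-2v/d}$, so that $t\le\sqrt{2v/d}$. With $u=\ln N$,
$$C(s(N))=c_d\int_u^\infty\frac{e^{-v(d-1)/d}}{t\cdot d}\,dv\ge\sqrt{\frac{d-2}{4\pi d}}\int_u^\infty\frac{e^{-v}}{\sqrt v}\,dv.$$
The prefactor exceeds $1/7$. By Jensen's inequality, the last integral is at least $e^{-u}/\sqrt{u+1}$. □

**Proof of Theorem 5.1.** Let $u$ be a unit vector. If $\|x\|\le\rho$ and $\langle x,u\rangle>s\rho$, then $\|x-s\rho u\|^2\le\rho^2(1-s^2)$. This cap therefore lies in a half-ball of radius $\rho\sqrt{1-s^2}$. For a single draw $X$ and any $z\in\mathcal Z$, it follows that
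$$\Pr[\langle X,z\rangle>s\rho]\le\tfrac12(1-s^2)^{d/2}=\frac\xi{2N}.\tag{6}$$
If instead $\langle X,z\rangle\le s\rho$, the definition of $\rho$ gives
$$\|X+z\|^2\le\rho^2+2s\rho+1=\rho^2e^{2\varepsilon'/d}.\tag{7}$$
Fix $D_-$ and let $V$ be the volume of the noise ball. Let $g$ equal $1/V$ on the ball of radius $\rho e^{\varepsilon'/d}$ around $\Sigma(D_-)$, and zero elsewhere. Then $\int g=e^{\varepsilon'}=(1-\xi)e^\varepsilon$.

Suppose $N=n$. By (6) applied to the vectors $\pm z_i$, each draw is accepted with probability at least $1-\xi$. By (7), $p_z\le g/(1-\xi)$ for every $z$. Lemma A.1 with $L=e^\varepsilon$ and $b=0$ gives (1).

Suppose $N=me^{-\varepsilon}<n$. By (6) and (7), Lemma A.1 applies to $g$ with $b=\xi/(2N)$. Since $(1-\xi)e^\varepsilon>1$,
$$\mathrm{Adv}\le\kappa\big((1-\xi)e^\varepsilon-1\big)+\frac{\xi e^\varepsilon}m\le(e^\varepsilon-1)\max\{\kappa,1/m\}.$$

In both cases the accepted noise is symmetric about the origin and has norm at most $\rho$. □

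**Proof of Theorem 6.1.** Adding independent Gaussian noise preserves (2) and can be made to increase the error arbitrarily little. We may therefore assume that the output almost surely differs from the exact sum.

Draw $D\sim\sigma^n$ and $\theta\sim\mathcal M(D)$. Put $x=\theta-\Sigma(D)$, and abbreviate $H=H(\|x\|)$ and $C=C(s)$. By (3), there is a finite $k\le m$ with $kC\ge e^\varepsilon/\xi^2$.

For each position $i$, condition on the other records and apply Lemma A.2 with the weight of Lemma A.3. In each case $Y-z_i$ is the same vector $x$. Let $\hat C$ be the fraction of records with $\langle z_i,x\rangle\ge s\|x\|$. Averaging over $i$ gives
$$\mathbb E\Big[\frac{\hat C}{C}\cdot\frac{H}{1+H/(kC)}\Big]\le e^\varepsilon.$$

Let $G$ be the event that (5) holds for every half-space. It depends only on $D$ and has probability at least $1-\xi$. On $G$, condition (3) gives $\hat C\ge(1-\xi)C$, however $x$ depends on $D$.

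The function $h\mapsto h/(1+h/(kC))$ is increasing, and it is at least $(1-\xi)h$ for $h\le e^\varepsilon/\xi$. Consequently,
$$\mathbb E\big[\min\{H,e^\varepsilon/\xi\}\mid G\big]\le\frac{e^\varepsilon}{(1-\xi)^3}.$$
Let $F=\{H\le e^\varepsilon/\xi\}$. Then $\Pr[F^c\mid G]\le\xi/(1-\xi)^3\le2\xi$, and
$$\mathbb E[H\mid F\cap G]\le\frac{e^\varepsilon}{(1-\xi)^3(1-2\xi)}\le\frac{e^\varepsilon}{1-5\xi}.$$

The function $H(t)$ is decreasing. It is also convex, being a positive power of a sum of log-convex functions. Jensen's inequality thus yields
$$\mathbb E\big[\|x\|\mid F\cap G\big]\ge r\Big(s,\Big(\frac{e^\varepsilon}{1-5\xi}\Big)^{2/(d-2)}-1\Big).$$
Since $G$ depends only on $D$, we conclude with
$$\mathrm{err}(\mathcal M)\ge\mathbb E[\|x\|\mid G]\ge(1-2\xi)\,\mathbb E[\|x\|\mid F\cap G].\qquad\square$$

**Proof of Theorem 6.2.** Randomly permuting the input preserves (2) and does not increase the error. We may thus assume that $\mathcal M$ ignores the order of the records. Put
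$$q=\lceil d\ln d\rceil,\qquad K=\Big\lfloor\frac{\ln d}{2\varepsilon}\Big\rfloor,\qquad\lambda=\ln d,\qquad\zeta=d^{-1/4}.$$

*The dataset.* Draw $v_{k,j}\sim\sigma$ independently for $0\le k\le K$ and $1\le j\le q$. Let $D$ contain $k$ copies of each $v_{k,j}$, padded with zeros. For large $d$, we have $qK(K+1)/2\le n$ and $q+1\le m$. Draw $\theta\sim\mathcal M(D)$, put $x=\theta-\Sigma(D)$, and define
$$T_k=\#\{j:\langle x,v_{k,j}\rangle\ge(K-k)(1-\zeta)\}.$$

Let $G$ be the event that both of the following hold:

- any two different vectors $v_{k,j}$ have inner product at most $\zeta$;
- every closed half-space with the origin on its boundary contains at least $q/4$ of the vectors $v_{K,j}$.

By (4) with a union bound, and by (5) with $q$ samples and $\xi=1/d$, we have $\Pr[G]\to1$. On $G$, $T_K\ge q/4$.

*The attack.* Fix $k\ge1$ and $j$, and remove one copy of $v_{k,j}$ to obtain $D_-$. The $q+1$ candidates $v_{k,j},v_{k-1,1},\dots,v_{k-1,q}$ now all occur $k-1$ times. Condition on their unordered set and on all the other vectors. Then $D_-$ is fixed as a multiset and the missing record is uniform among the candidates, so (2) applies.

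The attack computes $y=\theta-\Sigma(D_-)=x+v_{k,j}$. It marks a candidate $v$ if $\langle y,v\rangle\ge(K-k)(1-\zeta)+1$, and guesses $v$ with probability proportional to $\mathbf 1[v\text{ is marked}]+\lambda/q$.

The true candidate is marked exactly when it is counted in $T_k$. On $G$, every other marked candidate is counted in $T_{k-1}$. The total weight is then at most $T_{k-1}+\lambda+2$. Summing (2) over $j$ gives
$$\mathbb E\Big[\mathbf 1_G\,\frac{T_k+\lambda}{T_{k-1}+\lambda+2}\Big]\le\frac{qe^\varepsilon}{q+1}\le e^\varepsilon.$$
Hence, uniformly in $k$,
$$\mathbb E\Big[\frac{T_k+\lambda}{T_{k-1}+\lambda}\ \Big|\ G\Big]\le\frac{e^\varepsilon(1+2/\lambda)}{\Pr[G]}=e^{\varepsilon+o(1)}.$$
Apply Jensen's inequality to the logarithm and sum over $k$. The sum telescopes:
$$\mathbb E\Big[\ln\frac{T_K+\lambda}{T_0+\lambda}\ \Big|\ G\Big]\le K(\varepsilon+o(1))\le\Big(\frac12+o(1)\Big)\ln d.$$
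On $G$, this logarithm is always at least $-\ln4$, and it is at least $\ln(d/8)$ when $T_0\le\lambda$. It follows that $\Pr[T_0\le\lambda]\le1/2+o(1)$.

*The error.* Put $t=K(1-\zeta)\sqrt{d/(2\ln q)}$. The vectors $v_{0,j}$ do not occur in $D$, so they are independent of $x$. Whenever $\|x\|\le t$, inequality (4) gives $\mathbb E[T_0\mid x]\le1$. By Markov's inequality,
$$\Pr[\|x\|\le t]\le\Pr[T_0\le\lambda]+1/\lambda\le\tfrac12+o(1).$$
Thus $\mathrm{err}(\mathcal M)\ge(1/2-o(1))\,t$, and $t=(1+o(1))\sqrt{2d\ln d}/(4\varepsilon)$. □

**Proof of Theorem 7.1.** The function $r(s,a)$ increases in $s$ and decreases in $a$. For $c\ge1$, both $r(cs,a)$ and $r(s,a/c)$ are at most $c\,r(s,a)$. Changing $s$ and $a$ by factors $1+o(1)$ therefore changes $r$ by such a factor.

Next, $s(N)^2$ is concave in $\ln N$, vanishes at $N=1$, and has slope at most $2/d$ in $\ln N$. For $N'\ge N>1$, this gives
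$$\frac{s(N')^2}{s(N)^2}\le\frac{\ln N'}{\ln N},\qquad s(N')^2\le s(N)^2+\frac2d\ln\frac{N'}N.\tag{8}$$

Finally, the assumptions on $\varepsilon$ imply that $e^{2\varepsilon/d}-1$ changes by a factor $1+o(1)$ when $\varepsilon$ changes by $o(1)$ or when $d$ is replaced by $d-2$.

Take $\xi=1/\ln N_-$. Then $\ln(N_+/\xi)\sim\ln N_+$, so Theorem 5.1 gives the upper bound.

For the lower bound, take $s=s\big(N_-e^{-\sqrt{\ln N_-}}\big)$. By (8), $s\sim s(N_-)$. By Lemma A.4,
$$C(s)\ge\frac{e^{\sqrt{\ln N_-}}}{7N_-\sqrt{\ln N_-}}.$$
Both right-hand sides in (3) are $O(\ln^3N_-/N_-)$, because $n/d\ge N_-$, $me^{-\varepsilon}\ge N_-$, and $(\ln t)/t$ is eventually decreasing. So (3) eventually holds, and Theorem 6.1 gives the lower bound.

It remains to compare the two bounds. Under (a), $N_-=N_+$. Under (b), $\ln N_-\sim\ln N_+$, and (8) applies. Under (c), we use $N_+\le dN_-$, which by (8) gives $s(N_+)-s(N_-)\le\sqrt{2\ln d/d}$. For $a=e^{2\varepsilon/d}-1\ge2\varepsilon/d$, we have $\partial r/\partial s\le2/a$ and $r\ge a^{-1/2}$. Therefore
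$$\frac{\rho(\varepsilon,N_+)}{\rho(\varepsilon,N_-)}\le1+2\sqrt{\frac{\ln d}\varepsilon}\to1.\qquad\square$$

**Proof of Corollary 7.2.** After subtracting the known records, the adversary sees $Z+X$. Whether a noise law is resilient thus does not depend on $n$, and neither does its error.

For finite $m$, apply Theorem 7.1 with $n=dm$. Then $N_-=N_+=me^{-\varepsilon}<n$, and the mechanism of Theorem 5.1 is additive. This proves both bounds.

For $m=\infty$, apply the lower bound with $n=\lceil de^{d^2}\rceil$, for which $s(N_-)\to1$. For the upper bound, add uniform noise on the ball of radius $\rho=\rho(\varepsilon,\infty)$. Lemma A.1 applies with $b=0$ and $L=(1+1/\rho)^d=e^\varepsilon$. □

**Proof of Corollary 7.3.** If $d,N\to\infty$, then $d\,s(N)^2\to\infty$. For fixed $\varepsilon$, this gives $\rho(\varepsilon,N)\sim d\,s(N)/\varepsilon$. Theorem 7.1 now yields the upper bound, and the asymptotic equality when $\ln d=o(\ln n)$. By (8), Theorem 7.1 and Theorem 6.2,
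$$E^2\le\Big(\frac{d\,s(n/d)}\varepsilon\Big)^2+\frac{2d\ln d}{\varepsilon^2}\le(65+o(1))\,\mathrm{OPT}^2.$$
Hence $\mathrm{OPT}\ge E/9$ for large $d$.

Every advantage is at most the largest total variation distance between $\mathcal M(D_z)$ and $\mathcal M(D_{z'})$. Screening moves each of these distributions by at most $\xi$. Before screening, they are uniform on balls of radius $\rho$ whose centers are at most $2$ apart. Their distance is at most the fraction of one ball in a central slab of width $2$, which is $O(\sqrt d/\rho)$. Since $\xi\to0$ and $\rho/\sqrt d\to\infty$, the advantage tends to zero uniformly. It is eventually below $(e^\varepsilon-1)/(e^\varepsilon+1)$.

The last claim follows from the packing argument of [10]. Choose $2^d$ points of $\mathcal Z$ at mutual distance at least $1/2$. For each point, form a dataset of $k=\lfloor d/(2\varepsilon)\rfloor\le n$ copies, padded with zeros. The open balls of radius $k/4$ around the resulting sums are disjoint. If an ε-DP mechanism had error below $k/8$, each ball would have probability above $1/2$ under its own dataset. It would then have probability above $e^{-d/2}/2$ under the all-zero dataset. These probabilities sum to more than one for $d\ge4$, a contradiction. □
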